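# Recenter: From the Right Latent, Diffusion Posterior Sampling Loses Only Logarithmically Many Nats per Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion posterior sampling (DPS) is a standard training-free solver for inverse problems, and it is known to be biased. Karan, Shah and Chen proposed judging it by realism and reward, and found that both depend on the initial latent. Their analysis covers two models whose dynamics reduce to one or two dimensions.

We prove a general form of this principle. For any $m$ linear measurements of a $d$-dimensional signal, the combined loss of DPS in realism and reward is controlled by the measurement error of its initial latent, plus a cost per measurement. That cost is a curvature parameter of the denoiser plus a logarithm of the guidance strength.

This leads to a wrapper, Recenter, which chooses the latent by an $m$-dimensional convex program and then runs DPS unchanged. For a broad class of binary Markov random fields, including the two-dimensional Ising model at every temperature above critical, its output is within $O(m\log(ed/m))$ of the true posterior in expected KL divergence. This holds for every measurement matrix, once the noise level exceeds a constant multiple of the column norms. The choice of latent is essential: on an instance with one measurement, it lowers the bias of DPS from $d^{\Omega(1)}$ to $O(\log d)$.

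## 1 Introduction

A diffusion model for a distribution $q$ on $\mathbb R^d$ can be reused as the prior in an inverse problem. One observes $y=Ax+\mathcal N(0,\sigma^2I_m)$ and wants a reconstruction that is *realistic* under $q$ and has high *reward* $-|Ax-y|^2/2\sigma^2$. A draw from the posterior
$$\tilde q(dx)\propto e^{-|Ax-y|^2/2\sigma^2}q(dx)$$
would do both. Producing one is intractable in general [GJP+24, BH24], even when $m=1$ and $q$ is uniform on the hypercube [MRR26]. Practice therefore relies on heuristics such as DPS [CKM+23], which is biased even for Gaussian $q$.

Karan, Shah and Chen [KSC25] asked what DPS achieves, given that it does not sample from $\tilde q$. They studied *hard* inverse problems, where $m\ll d$. Their wrapper ReGuidance restarts DPS from a latent computed from a candidate solution, and it often improves that candidate considerably. They proved guarantees for inpainting a product Gaussian mixture, where the coordinates decouple, and for a modified sampler on a bimodal mixture with one measurement. They left richer distributions open.

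**The cost of guidance.** For general $A$, guidance acts on all $d$ coordinates at all times. The direct Girsanov estimate of its effect has order $\|A\|_F^2/\sigma^2$. When $\sigma$ is comparable to the column norms of $A$, this is of order $d$, as large as the entropy of the whole signal. We show that from a good latent the true cost is governed by $m$.

### 1.1 Our contributions

**1. A guarantee for DPS from any latent.** Theorem 1 holds for every $A$, every $y$ and every guidance strength. It has the form
$$\text{loss of realism}+\text{loss of reward}\ \lesssim\ \text{error of the latent}+m\,(\text{curvature}+\text{logarithm}).$$
The dimension does not appear, and log-concavity is not assumed.

**2. Closeness to the posterior.** Let $a$ be the largest column norm of $A$. For binary Markov random fields with bounded interactions and a Poincaré inequality under all external fields, Theorem 3 gives
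$$\mathbb E_y\,\mathrm{KL}(\text{output}\,\|\,\tilde q)\lesssim m\log(ed/m)+ma^2/\sigma^2 .$$
These priors are correlated and have $2^d$ modes. For $\sigma\gtrsim a$, the bias per pixel tends to zero as $m/d\to0$. The linear dependence on $m$ cannot be improved for this sampler.

**3. The latent is necessary.** Theorem 4 gives a product prior and a single measurement for which standard DPS has bias $\Omega(d^{1/7})$. The same dynamics from our latent have bias $O(\log d)$.

These results concern the stochastic form of DPS. Theorem 5 is a pointwise counterpart for the deterministic sampler used in ReGuidance. As in [KSC25], we assume exact scores and exact simulation.

### 1.2 Related work

**Theory for DPS.** Porteous et al. [PPM+26] represent the bias of DPS exactly by a Feynman–Kac formula, and they also study stopping the guidance early. Their path weight has an exponent proportional to the guidance strength. We use such a formula only to justify differentiation. Williams et al. [WSTD26] reduce the bias with Langevin correctors. We know of no earlier upper bound on the bias of DPS that is nearly linear in $m$ for a correlated multimodal prior and general $A$.

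**Provable posterior sampling.** Other algorithms have guarantees that are asymptotic [XC24], require spectral conditions on the measurements [BH24], require local log-concavity [XGP25], or concern the posterior of a noised prior and Fisher divergence [PRSS25]. Aghapour et al. [ABC26] bound a KL error of a different sampler by a conditional mutual information, with the true law as first argument. We put the sampler first, which is the direction that excludes unrealistic outputs.

**Ising models.** For an Ising prior, $\tilde q$ has the additional interaction $-A^\top A/\sigma^2$. Koehler, Lee and Risteski [KLR22] sample such models accurately, at a cost exponential in $\|A\|_F^2/\sigma^2$. Certain rank-one cases are treated in [AKV24, MS25]. Our accuracy is weaker, but our bound covers every $A$. The tilt in our first step is of the mean-field kind used in [KLR22]. That linear tilts can be sampled by shifting the score is observed in [MRR26].

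**Techniques.** We use the coordinates of stochastic localization [Eld13, Mon23]. Our curvature condition resembles strong self-concordance [LLV20]. The log-determinant in our Lyapunov function is a regularized Fixman potential from constrained molecular dynamics [Fix74].

## 2 The Recenter algorithm

### 2.1 Technical preliminaries

Throughout, $q$ has bounded support that is not contained in a hyperplane, $A\ne0$, and $1\le m\le d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

#### 2.1.1 Diffusion model basics

For the forward process $x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,Z$, put
$$\lambda=(e^{2t}-1)^{-1},\qquad \theta=x_t/(2\sinh t).$$
Generation runs from $\lambda=0$ to $\lambda=\infty$. The law of $x_0$ given $x_t$ is
$$\pi_{\lambda,\theta}(dx)=\exp\big(\langle\theta,x\rangle-\tfrac\lambda2|x|^2-\psi_\lambda(\theta)\big)\,q(dx),$$
where $\psi_\lambda$ normalizes. Its mean $\mu=\nabla\psi$ is the denoiser. Its covariance $C=\nabla^2\psi\succ0$ is the Jacobian of the denoiser. All derivatives of $\mu$ are bounded, since they are cumulants of bounded variables.

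The reverse SDE becomes $d\theta=\mu\,d\lambda+dB$, and the usual Gaussian latent corresponds to $\theta_0=0$. From a general $\theta_0$, the solution has the law of $\theta_0+\lambda x+B_\lambda$, where $x\sim q_{\theta_0}:=\pi_{0,\theta_0}$ is independent of $B$. Moreover $\mu_\lambda(\theta_\lambda)\to x$ [Mon23]. We write $P_\lambda$ for the law of this unguided process at time $\lambda$.

In the original coordinates, starting from $\theta_0$ means using the latent $x_T=Z+2\sinh(T)\theta_0$ with $T\to\infty$. The shift has size $e^T$, so the SDE does not forget it. A start at a finite noise level $\lambda_0$ is also covered, by replacing $q$ with $\pi_{\lambda_0,0}$.

#### 2.1.2 Posterior sampling with diffusion models

For a guidance strength $\rho>0$, define the residual, the loss and the guidance field by
$$r=A\mu-y,\qquad U=\rho|r|^2,\qquad u=-\tfrac12\nabla U=-\rho\,CA^\top r .$$
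The standard choice is $\rho=1/\sigma^2$. The DPS-SDE of [KSC25] becomes
$$d\theta=(\mu+u)\,d\lambda+dB. \tag{1}$$
Let $\mathrm{DPS}(\theta_0,\Lambda)$ run (1) from $\theta_0$ until time $\Lambda$, continue without guidance, and output $\hat x=\lim_{\lambda\to\infty}\mu_\lambda(\theta_\lambda)$. Standard DPS is $\mathrm{DPS}(0,\infty)$.

Let $Q_\lambda$ be the law of $\theta_\lambda$ and $\hat q$ the law of $\hat x$. The *error of the latent* is $U_0=\rho|A\mu_0(\theta_0)-y|^2$. For finite $\Lambda$, the output given $\theta_\Lambda$ has law $\pi_{\Lambda,\theta_\Lambda}$. Hence
$$\mathrm{KL}(\hat q\|q_{\theta_0})+\rho\,\mathbb E|A\hat x-y|^2\le \mathrm{KL}(Q_\Lambda\|P_\Lambda)+\mathbb EU_\Lambda+\rho\,\mathbb E\operatorname{tr}(AC_\Lambda A^\top). \tag{2}$$

### 2.2 Our algorithm

> **Algorithm 1: Recenter$(A,y,\sigma,\Lambda)$**
>
> 1. **Choose latent.** Let $\xi_*\in\mathbb R^m$ minimize $\psi_0(A^\top\xi)-\langle\xi,y\rangle+\sigma^2|\xi|^2/2$. Set $\theta_*=A^\top\xi_*$.
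> 2. **Run DPS from latent.** Return the output of $\mathrm{DPS}(\theta_*,\Lambda)$ with $\rho=1/\sigma^2$.

The objective in Step 1 is strongly convex. Its gradient $A\mu_0(A^\top\xi)-y+\sigma^2\xi$ takes one call to the denoiser at the top noise level.

## 3 Theoretical guarantees

### 3.1 Reward and realism from any latent

**Setup.** Let $L(\lambda)=\sup_\theta\|C_\lambda(\theta)\|$. Let $K(\lambda)$ be the least number such that, for all $\theta,z\in\mathbb R^d$,
$$\|\nabla_zC\|_F\le K|Cz|,\qquad \|C^{-1}\nabla_zC\|_F\le K|z|. \tag{3}$$
Here $\nabla_z$ is the derivative in direction $z$. Thus $K$ bounds the relative rate of change of the denoiser's Jacobian. For the uniform law on $\{\pm1\}^d$ we have $L=1$ and $K=2$. For $\Lambda<\infty$, define
$$\mathcal K=\int_0^\Lambda(L+K^2)\,d\lambda,\qquad \bar L=\sup_{\lambda\le\Lambda}L,\qquad \mathcal I(t)=\log\det\big(I+t\rho\Lambda\bar L^2AA^\top\big).$$
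We call $\mathcal K$ the *curvature*. Note that $\mathcal I(t)$ is a sum of $m$ logarithms.

**Theorem 1.** *For every $A,y,\rho,\theta_0$ and every finite $\Lambda$,*
$$\mathrm{KL}(Q_\Lambda\|P_\Lambda)+\mathbb EU_\Lambda\le 2U_0+3m\mathcal K+2\mathcal I(2). \tag{4}$$
*Moreover, with $f=dQ_\Lambda/dP_\Lambda$ and $\bar U=\sup U<\infty$,*
$$\log\mathbb E_{P_\Lambda}\big[f^2e^{U}\big]\le \Gamma:=U_0+2m\mathcal K+\mathcal I(\bar U)+1. \tag{5}$$

By Cauchy–Schwarz, (5) gives both properties with high probability:

- **Realism:** $\Pr(\hat x\in E)\le(e^\Gamma q_{\theta_0}(E))^{1/2}$ for every event $E$.
- **Reward:** $\Pr(U_\Lambda>\Gamma+t)\le e^{-t/2}$.

So DPS rarely produces any artifact whose unguided probability is much smaller than $e^{-\Gamma}$.

#### 3.1.1 Proof preliminaries

The density of $P_\lambda$ is
$$p_\lambda(\theta)=(2\pi\lambda)^{-d/2}\exp\big(\psi_\lambda(\theta)-\psi_0(\theta_0)-|\theta-\theta_0|^2/2\lambda\big).$$
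Its score is $s=\mu-(\theta-\theta_0)/\lambda$, and the probability flow ODE has velocity $V=\mu-s/2$. Put
$$\mathcal D=\partial_\lambda+\langle V,\nabla\rangle,\qquad \mathcal L=\Delta+\langle s,\nabla\rangle .$$
Then
$$\partial_\lambda p+\operatorname{div}(pV)=0,\qquad \nabla V=\tfrac12(C+I/\lambda),\qquad \mathcal D\mu=-\tfrac12\mathcal L\mu. \tag{6}$$
The last identity follows by differentiating $\partial_\lambda\psi=-\frac12(\Delta\psi+|\nabla\psi|^2)$.

For a smooth function $\varepsilon(\lambda)>0$, define
$$G=AC^2A^\top,\qquad R=(G+\varepsilon I)^{-1},\qquad N=CA^\top RAC,\qquad \varphi=\tfrac12\log\det(I+G/\varepsilon),$$
$$\eta=RA\mathcal L\mu,\qquad z=A^\top\eta,\qquad n=Cz .$$
As $\varepsilon\to0$, the matrix $N$ becomes the projection onto the normal space of the level sets of $A\mu$. The vector $n/2$ becomes the velocity of these level sets relative to the probability flow.

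**Lemma 1.** *Pointwise,*
$$\operatorname{div}n+\langle s+\nabla\varphi,n\rangle+2\mathcal D\varphi=|n|^2+\varepsilon|\eta|^2-\langle\nabla_zC,N\rangle-\operatorname{tr}(NC)-\Big(\frac1\lambda+\frac{\varepsilon'}\varepsilon\Big)\operatorname{tr}N. \tag{7}$$
*In addition,*
$$|\langle\nabla_zC,N\rangle|\le K\sqrt m\,|n|,\qquad |\nabla\varphi|\le K\sqrt m,\qquad \operatorname{tr}(NC)\le mL. \tag{8}$$
*If $A$ has rank $m$, the same holds for $\varepsilon=0$, with $\varphi=\frac12\log\det G$ and without the term $\varepsilon'/\varepsilon$.*

*Proof.* Let $F_1,\dots,F_m$ be the coordinates of $F=A\mu$. Then $G_{ij}=\langle\nabla F_i,\nabla F_j\rangle$, $n=\sum_i\eta_i\nabla F_i$, and $(G+\varepsilon I)\eta=\mathcal LF$. So
$$\operatorname{div}n+\langle s,n\rangle=\langle\eta,\mathcal LF\rangle+\sum_i\langle\nabla F_i,\nabla\eta_i\rangle .$$
The first term equals $|n|^2+\varepsilon|\eta|^2$. Differentiating the equation for $\eta$ turns the second term into
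$$\sum_{i,j}R_{ij}\Big\langle\nabla F_i,\ \nabla\mathcal LF_j-\nabla^2F_j\,n-\sum_k\eta_k\nabla^2F_k\nabla F_j\Big\rangle .$$
We have $\nabla\varphi=\sum_{ij}R_{ij}\nabla^2F_j\nabla F_i$. By the symmetry of $\nabla^3\psi$, we also have $\sum_k\eta_k\nabla^2F_k=\nabla_zC$. The last two pieces are therefore $-\langle\nabla\varphi,n\rangle$ and $-\langle\nabla_zC,N\rangle$.

For the first piece, (6) gives $\nabla\mathcal LF_j=-2\mathcal D\nabla F_j-(C+I/\lambda)\nabla F_j$. Direct differentiation gives
$$\mathcal D\varphi=\sum_{ij}R_{ij}\langle\nabla F_i,\mathcal D\nabla F_j\rangle-\frac{\varepsilon'}{2\varepsilon}\operatorname{tr}N .$$
Together these prove (7).

Finally, $0\preceq N\preceq I$ and $N$ has rank at most $m$, so $\|N\|_F\le\sqrt m$. The bounds (8) follow from (3) and the identity $\nabla_v\varphi=\operatorname{tr}(NC^{-1}\nabla_vC)$. ∎

#### 3.1.2 Proof overview

The level sets of $A\mu$ move relative to the probability flow, and guidance drags the trajectory along with them. The squared speed $|n|^2$ can be of order $d$ even when $m=1$, so we cannot afford to bound it in absolute value.

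Instead we integrate by parts and apply (7). The term $|n|^2$ then appears with the favorable sign. All fourth derivatives of $\psi$ collect into $\mathcal D\varphi$, which cancels if $\varphi$ is included in the Lyapunov function. The remaining errors are controlled by the rank of $N$.

*Proof of Theorem 1.* We may assume $\mathcal K<\infty$. Fix $\delta>0$ and take $\varepsilon=\delta/(\rho\sqrt{\lambda\Lambda})$. Then
$$\frac1\lambda+\frac{\varepsilon'}\varepsilon=\frac1{2\lambda},\qquad \int_0^\Lambda\frac{\rho\varepsilon}2\,d\lambda=\delta .$$
Let $f=dQ_\lambda/dP_\lambda$, $\omega=\log f+U-\varphi$ and $\chi=\nabla\omega$. We track
$$\Phi_1=\mathbb E_{Q_\lambda}\omega,\qquad \Phi_2=\log\mathbb E_{Q_\lambda}e^\omega .$$
For $\alpha\in\{1,2\}$, let $\mathbb E^\alpha$ denote expectation under the density proportional to $pfe^{(\alpha-1)\omega}=pe^{\alpha\omega-U+\varphi}$. Appendix A justifies the differentiations and integrations by parts below, and shows that $\Phi_\alpha(0+)=U_0$.

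The Fokker–Planck equation for (1) reads $p\,\mathcal Df=\frac12\operatorname{div}\big(pf(\chi+\nabla\varphi)\big)$. By (6), $\frac d{d\lambda}\int g\,p=\int(\mathcal Dg)\,p$. Applying this to $g=f\omega$ and to $g=f^2e^{U-\varphi}$ gives
$$\Phi_\alpha'=\mathbb E^\alpha\Big[-\frac\alpha2\langle\chi,\chi+\nabla\varphi\rangle+\mathcal DU-\mathcal D\varphi\Big].$$
Again by (6),
$$\mathcal DU=-\rho\langle r,(G+\varepsilon I)\eta\rangle=\langle u,n\rangle-\rho\varepsilon\langle r,\eta\rangle .$$
Integration by parts gives
$$\mathbb E^\alpha\big[\operatorname{div}n+\langle n,\,s+\alpha\chi+2u+\nabla\varphi\rangle\big]=0 .$$
We use this to eliminate $\langle u,n\rangle$, and then apply (7). The terms $\mathcal D\varphi$ cancel, leaving
$$\begin{aligned}\Phi_\alpha'=\mathbb E^\alpha\Big[&-\frac\alpha2\langle\chi,\chi+\nabla\varphi+n\rangle-\frac12|n|^2+\frac12\langle\nabla_zC,N\rangle\\&+\frac12\operatorname{tr}(NC)+\frac{\operatorname{tr}N}{4\lambda}-\frac\varepsilon2|\eta|^2-\rho\varepsilon\langle r,\eta\rangle\Big].\end{aligned}$$

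The first term is at most $\frac14|\nabla\varphi+n|^2\le\frac34|\nabla\varphi|^2+\frac38|n|^2$. By (8), the whole first line is at most
$$\tfrac34mK^2-\tfrac18|n|^2+\tfrac12K\sqrt m\,|n|\le\tfrac54mK^2 .$$
The last two terms sum to at most $\rho\varepsilon U/2$.

Let $J(\lambda)=\log\det(I+\bar L^2AA^\top/\varepsilon)$, which increases from $0$ to $\mathcal I(1/\delta)$. Since $G\preceq\bar L^2AA^\top$, we have $\operatorname{tr}N/(2\lambda)\le J'$ and $0\le\varphi\le J/2$. Integrating, for every $\lambda\le\Lambda$,
$$\Phi_\alpha(\lambda)+\sup_\theta\varphi_\lambda\le U_0+\tfrac54m\mathcal K+\mathcal I(1/\delta)+\int_0^\lambda\frac{\rho\varepsilon}2\,\mathbb E^\alpha U .$$

For $\alpha=1$, the left side is at least $\mathrm{KL}(Q_\lambda\|P_\lambda)+\mathbb EU_\lambda$. Grönwall's inequality with $\delta=1/2$ costs a factor $\sqrt e$ and gives (4). For $\alpha=2$, take $\delta=1/\bar U$. The integral is then at most $1$, which gives (5). ∎

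### 3.2 Closeness to the posterior

From now on, $\mathbb E_y$ averages over $y=Ax+\mathcal N(0,\sigma^2I)$ with $x\sim q$.

**Lemma 2.** *Let $\theta_0=\theta_*$ and $\rho=1/\sigma^2$. For every law $\nu$,*
$$\mathrm{KL}(\nu\|\tilde q)\le\mathrm{KL}(\nu\|q_{\theta_*})+\rho\,\mathbb E_\nu|Ax-y|^2+U_0 .$$
*Moreover, $\mathbb E_yU_0\le m+\log\det(I+A\operatorname{Cov}(q)A^\top/\sigma^2)$.*

The proof is in Appendix A. Combining the lemma with (2) and (4) gives the following.

**Theorem 2.** *For finite $\Lambda$, the output of Recenter satisfies*
$$\mathbb E_y\mathrm{KL}(\hat q\|\tilde q)\le3m(1+\mathcal K)+3\log\det\Big(I+\frac{\bar LAA^\top}{\sigma^2}\Big)+2\mathcal I(2)+\frac{L(\Lambda)\|A\|_F^2}{\sigma^2}.$$
*In particular, suppose $L+K^2\le\kappa/(1+\lambda)$ with $\kappa\ge1$. Then $\Lambda=\|A\|^2/\sigma^2$ gives the bound $O(\kappa m\log(2+\|A\|/\sigma))$, for every $A$ and $\sigma$.*

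For example, $\kappa=O(1)$ if $q$ is a product in some orthonormal basis and each marginal density is within a constant factor of a log-concave density on $[-1,1]$ (Appendix A). Such a prior can have exponentially many modes.

A prior made of distant classes has large curvature between the classes. It is enough, however, that the latent selects one class of small curvature. The rest of the prior may be arbitrary.

**Proposition 1.** *Suppose $q_{\theta_0}=(1-\delta)q'+\delta q''$ with $\delta\le1/2$, where $q$ is supported in the centered ball of radius $R_0$ and $q'$ is not supported on a hyperplane. Let $\Gamma$ be the bound (5) for the prior $q'$ and the latent $0$. Then the outputs of $\mathrm{DPS}(\theta_0,\Lambda)$ for $q$ and of $\mathrm{DPS}(0,\Lambda)$ for $q'$ are within total variation distance*
$$\operatorname{poly}(R_0,\rho,\|A\|,|y|,\Lambda)\,(\delta e^\Gamma)^{1/4}.$$

### 3.3 Correlated priors with exponentially many modes

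**Setup.** Let $q(x)\propto\exp(\langle h,x\rangle+H(x))$ on $\{\pm1\}^d$. Write $\partial_iF=\frac12(F|_{x_i=1}-F|_{x_i=-1})$ and $\partial F=(\partial_iF)_i$. We call $q$ a *$(w,\gamma)$-field* if:

1. For every $i$, $|\partial_iH|\le w$ and $\sum_j\max_x|\partial_i\partial_jH|\le w$.
2. Every tilt $q_\theta$ satisfies $\operatorname{Var}F\le\gamma\,\mathbb E|\partial F|^2$ for all $F$.

Every product measure of full support is a $(0,1)$-field. Condition 2 holds for Ising models whose interaction matrix has spectrum in an interval of length $1-1/\gamma$ [EKZ22]. It also holds for the ferromagnetic Ising model on a box in $\mathbb Z^2$ at every temperature above critical. Indeed, that model satisfies a log-Sobolev inequality for the form $\mathbb E|\partial F|^2$, uniformly in the box and in the site-dependent external field [BD24].

In this subsection and Appendix B, the constant $c>0$ and the constants in $\lesssim$ depend only on $w$ and $\gamma$. Recall that $a$ is the largest column norm of $A$, and put
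$$\Lambda_*=4\log(ed/m)+8w+\log(1+\rho a^2).$$

**Theorem 3.** *Let $q$ be a $(w,\gamma)$-field and let $A$ be arbitrary. Take $\Lambda=\Lambda_*$. If $\rho a^2\le c$, one may instead take $\Lambda=\infty$.*

*(a) For every $y$ and every latent $\theta_0$,*
$$\mathrm{KL}(\hat q\|q_{\theta_0})+\rho\,\mathbb E|A\hat x-y|^2\lesssim(U_0+m\Lambda_*)(1+\rho a^2/\Lambda_*).$$

*(b) The output of Recenter satisfies*
$$\mathbb E_y\Big[\mathrm{KL}(\hat q\|\tilde q)+\frac{\mathbb E|A\hat x-y|^2}{\sigma^2}\Big]\lesssim m\log\frac{ed}m+\frac{ma^2}{\sigma^2}.$$

The proof is in Appendix B. It shows that $K,L\lesssim1$. It then shows that from a good latent only $O(m)$ coordinates remain undecided at time $\Lambda_*$.

**Realism.** Since $\mathbb E_y\tilde q=q$, convexity gives the bound in (b) for $\mathrm{KL}(\mathbb E_y\hat q\|q)$ as well. For $k\times$ super-resolution by block averaging, $m=d/k^2$ and $a=1/k^2$. If $\sigma\gtrsim1/k^2$, the bias is $O(k^{-2}\log k)$ nats per pixel.

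**The tilt alone does not suffice.** Let $q$ be uniform, and let all columns have norm $a\asymp\sigma$. Any product law with means $v_i$, including $q_{\theta_*}$, has divergence from $\tilde q$ at least
$$\sum_i\Big(\frac{v_i^2}2+\frac{(1-v_i^2)a^2}{2\sigma^2}\Big)+\log\mathbb E_qe^{-|Ax-y|^2/2\sigma^2}.$$
On average over $y$ this is $\Omega(d)$ when $m\ll d$, by the entropy bound in the proof of Lemma 2.

**Boosting a candidate.** Let $x\in(-1,1)^d$ be any blurry reconstruction. There is a unique $\theta_0$ with $\mu_0(\theta_0)=x$, and $q_{\theta_0}$ minimizes $\mathrm{KL}(\cdot\|q)$ among laws with mean $x$. Apply (a) with $y=Ax$ and $\rho=\log(ed/m)/a^2$. DPS then returns an exact mode $\hat x\in\{\pm1\}^d$ with
$$\mathbb E|A\hat x-Ax|^2\lesssim ma^2,\qquad \mathrm{KL}(\hat q\|q_{\theta_0})\lesssim m\log(ed/m).$$
The first bound is the classical rounding bound of vector balancing (see [BN26]). No algorithm can improve its order in the worst case, as $A=[I_m\ 0]$ and $x=0$ show. DPS attains it while also respecting a correlated prior.

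### 3.4 The latent is necessary

**Theorem 4.** *Fix a sufficiently large constant $\sigma$, and let $\rho=1/\sigma^2$ and $A=(1,\dots,1)$. For all large $d$, there is a product prior on $\{\pm1\}^d$ such that*
$$\mathbb E_y\mathrm{KL}(\hat q\|\tilde q)=\begin{cases}\Omega(d^{1/7})&\text{for }\mathrm{DPS}(0,\infty),\\ O(\log d)&\text{for }\mathrm{DPS}(\theta_*,\infty).\end{cases}$$

The prior has a few fair bits and many bits that are rarely $+1$. The rare bits cause almost all the variation in $y$. However, DPS moves $\mu$ along $C^2A^\top$, which favors the fair bits. From the standard latent, it commits nearly all of them to one sign before the rare bits can respond. The proof is in Appendix C.

### 3.5 The deterministic sampler

The DPS-ODE used by ReGuidance is $\theta'=V+u/2$. Let $M_\lambda=\{\theta:A\mu_\lambda(\theta)=y\}$ be the set of consistent latents. Here $p_\lambda$ is taken with $\theta_0=0$, and $n$ with $\varepsilon=0$.

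**Theorem 5.** *Let $A$ have rank $m$, let $0<\lambda_0<\Lambda<\infty$, and suppose $K$ is bounded on $[\lambda_0,\Lambda]$. As $\rho\to\infty$, the DPS-ODE started from $\theta\in M_{\lambda_0}$ converges to the solution of $\theta'=V+n/2$. This flow is a diffeomorphism $\Psi:M_{\lambda_0}\to M_\Lambda$. Its Jacobian $\mathcal J$ with respect to surface measure satisfies*
$$\frac{p_\Lambda(\Psi\theta)\,\mathcal J(\theta)}{p_{\lambda_0}(\theta)}\ge\exp\Big(\frac14\int_{\lambda_0}^\Lambda|n|^2\,d\lambda-\frac m2\Big(\mathcal K+\log\frac\Lambda{\lambda_0}\Big)\Big).$$

The left side compares the prior mass carried by a small bundle of consistent latents after and before guidance. Any loss is bounded per measurement, while the work $\int|n|^2$ done by guidance is a gain. This is a general mechanism by which deterministic guidance can raise realism. The theorem does not cover the initial jump made by a latent outside $M_{\lambda_0}$. The proof is in Appendix D.

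## 4 Outlook

For priors of bounded curvature, DPS is realistic and consistent at a cost nearly linear in the number of measurements, provided its initial denoised estimate fits them. Our bounds do not give closeness in total variation, and they use exact scores. It would be useful to measure the curvature of trained denoisers, to allow score error, and to treat nonlinear rewards. For ReGuidance itself, the remaining step is to control the initial jump of the inverted latent.

---

**Roadmap for appendix.** Appendix A completes the results for general priors. Appendix B treats binary fields. Appendix C proves the lower bounds. Appendix D treats the deterministic sampler.

## A Deferred proofs from Sections 3.1 and 3.2

### A.1 Regularity in Theorem 1

By (6), the unguided process satisfies $d\mu=C\,dB$. Hence $dU=-2\langle u,dB\rangle+\rho\operatorname{tr}G\,d\lambda$. Conditioned on its endpoint, the unguided process is a Brownian bridge. Girsanov's theorem therefore gives the Feynman–Kac formula (compare [PPM+26])
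$$f_\lambda(\theta)=e^{(U_0-U_\lambda(\theta))/2}\ \mathbb E\exp\Big(\frac\lambda2\int_0^1(\rho\operatorname{tr}G-|u|^2)\big(t\lambda,\ \theta_0+t(\theta-\theta_0)+\sqrt\lambda\,\beta_t\big)\,dt\Big),$$
where $\beta$ is a standard Brownian bridge.

The integrand and all its derivatives are bounded. So $\log f$ is smooth and bounded with bounded derivatives, locally uniformly in $\lambda>0$. Since $\varepsilon>0$, every other function in the proof has at most polynomial growth in $\theta$, while $p$ has Gaussian tails. This justifies the calculus.

As $\lambda\to0$, we have $\omega=(U_0+U)/2+o(1)$ uniformly, and $\theta_\lambda\to\theta_0$. Bounded convergence gives $\Phi_\alpha(0+)=U_0$.

### A.2 Proof of Lemma 2

Let $y'=A\mu_0(\theta_*)$. The optimality condition in Step 1 says $\theta_*=A^\top(y-y')/\sigma^2$. Expanding the square gives
$$\tilde q(dx)=e^{-|Ax-y'|^2/2\sigma^2}q_{\theta_*}(dx)/\mathcal Z',\qquad \mathcal Z'\le1 .$$
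The first claim now follows from $\frac12|Ax-y'|^2\le|Ax-y|^2+|y-y'|^2$.

The same expansion shows that
$$\mathcal Z(y):=\mathbb E_qe^{-|Ax-y|^2/2\sigma^2}=\mathcal Z'\exp\big(-\mathrm{KL}(q_{\theta_*}\|q)-U_0/2\big).$$
Hence $U_0\le-2\log\mathcal Z(y)$. The density of $y$ is $(2\pi\sigma^2)^{-m/2}\mathcal Z(y)$. Gaussians maximize entropy at a given covariance, so
$$-2\,\mathbb E_y\log\mathcal Z(y)\le m+\log\det(I+A\operatorname{Cov}(q)A^\top/\sigma^2).\qquad∎$$

### A.3 The example after Theorem 2

Both $K$ and $L$ are invariant under rotations. For a product prior, $C=\operatorname{diag}(C_i)$ and $K=\sup_{i,\theta}|C_i'|/C_i$, where $C_i'$ is a third central moment.

Each marginal of $\pi_{\lambda,\theta}$ is within a constant factor of a $\lambda$-strongly log-concave law on $[-1,1]$. That law has variance $v\le\min(1,1/\lambda)$ and third absolute central moment $O(v^{3/2})$. A bounded change of density changes both moments by at most constant factors. Thus $C_i\asymp v$ and $|C_i'|=O(v^{3/2})$, which gives $L+K^2=O(1/(1+\lambda))$.

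### A.4 Proof of Proposition 1

Replace $q$ by $q_{\theta_0}$, so that both runs start at $0$. Primes refer to the prior $q'$.

Let $\varpi(\lambda,\theta)$ be the weight of the component $q''$ in $\pi_{\lambda,\theta}$. We have $\mathbb E_{P_\lambda}\varpi=\delta$ and $P_\lambda\ge P'_\lambda/2$. The bound (5) holds at every $\lambda\le\Lambda$, so Cauchy–Schwarz gives
$$\mathbb E_{Q'_\lambda}\varpi\le(2\delta e^\Gamma)^{1/2}.$$
Also $|\mu-\mu'|\le2R_0\varpi$ and $\|C-C'\|\le5R_0^2\varpi$. The two drifts therefore differ by at most $\operatorname{poly}(R_0,\rho,\|A\|,|y|)\,\varpi$.

Girsanov's theorem and Pinsker's inequality give the claimed bound for the laws of $\theta_\Lambda$. The unguided phase adds at most $\mathbb E_{Q'_\Lambda}\varpi$. ∎

## B Deferred proofs from Section 3.3

On the hypercube, $\pi_{\lambda,\theta}=q_\theta$. Put $t=h+\theta$ and $D=\operatorname{diag}(D_i)$, where $D_i=\operatorname{sech}^2t_i$.

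### B.1 The curvature is bounded

**Lemma 3.** *Uniformly in $\theta$, we have $\|D^{-1}C\|\lesssim1$ and $\|C^{-1}D\|\lesssim1$. Moreover $K,L\lesssim1$.*

By similarity, the eigenvalues of $D^{-1/2}CD^{-1/2}$ are then bounded above and below. So $C\asymp D$ as quadratic forms.

*Proof.* All expectations are under $q_\theta$. Define
$$\tau_i=\mathbb E[x_i\mid x_{-i}]=\tanh(t_i+\partial_iH),\qquad b_i=\frac{1-\tau_i^2}{D_i},\qquad g_i=\frac{\tau_i-\mathbb E\tau_i}{D_i}.$$
Conditioning on $x_{-i}$ gives $\mathbb E[(x_i-\tau_i)F]=\mathbb E[(1-\tau_i^2)\partial_iF]$. Hence
$$D_i^{-1}\operatorname{Cov}(x_i,F)=\mathbb E[b_i\partial_iF]+\mathbb E[g_iF]. \tag{9}$$

Let $W_{ij}=\max|\partial_i\partial_jH|$, so that $\|W\|\le w$. Since $\log\operatorname{sech}^2$ is $2$-Lipschitz, we have $e^{-2w}\le b_i\le e^{2w}$ and $|\partial_jg_i|,|\partial_jb_i|\lesssim W_{ij}$.

Thus each of the vectors $X\in\{x,g,b\}$ has a discrete Jacobian $J_X=(\partial_jX_i)_{ij}$ of bounded operator norm. By the Poincaré inequality, $\|\operatorname{Cov}X\|\lesssim1$. In particular $L\lesssim1$, and
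$$|\operatorname{Cov}(X,F)|^2\lesssim\operatorname{Var}F. \tag{10}$$
Combining (9) and (10) with the Poincaré inequality gives
$$|D^{-1}\operatorname{Cov}(x,F)|^2\lesssim\mathbb E|\partial F|^2. \tag{11}$$

*Linear functions.* Let $\tilde x=x-\mu$ and $S=\langle z,\tilde x\rangle$. Taking $F=S$ in (11) gives $\|D^{-1}C\|\lesssim1$.

For the inverse, put $\ell=|D^{-1}Cz|$. By (9), (10) and the lower bound on $b_i$,
$$|z|\lesssim\ell+\sqrt{z^\top Cz}\le\ell+\sqrt{|z|\ell}.$$
So $|z|\lesssim\ell$, which means $\|C^{-1}D\|\lesssim1$.

*Quadratic functions.* The discrete product rule is
$$\partial_k(F_1F_2)=F_1\partial_kF_2+F_2\partial_kF_1-2x_k\partial_kF_1\partial_kF_2 .$$
For $X\in\{\tilde x,g\}$ and a matrix $M$, it gives
$$\partial_k(X^\top M\tilde x)=(J_X^\top M\tilde x)_k+(M^\top X)_k-2x_k(J_X^\top M)_{kk}.$$
Both $\tilde x$ and $X$ are centered with bounded covariance, so
$$\mathbb E|\partial(X^\top M\tilde x)|^2\lesssim\|M\|_F^2. \tag{12}$$

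*First inequality in (3).* By (11) and (12),
$$\langle\nabla_zC,M\rangle=\operatorname{Cov}(S,\tilde x^\top M\tilde x)\lesssim|Dz|\,\|M\|_F\lesssim|Cz|\,\|M\|_F .$$

*Second inequality in (3).* It suffices to bound $\|D^{-1}\nabla_zC\|_F$. Applying (9) to $F=\tilde x_jS$ gives
$$(D^{-1}\nabla_zC)_{ij}=\mathbf 1_{i=j}\big(\operatorname{Cov}(b_i,S)-2z_i\mathbb E[b_ix_i]\big)+z_i\operatorname{Cov}(b_i,x_j)+\mathbb E[g_i\tilde x_jS].$$
The first two matrices have Frobenius norm $\lesssim|z|$, by (10) and the boundedness of $b_i$. The inner product of the third with $M$ is $\operatorname{Cov}(g^\top M\tilde x,S)$. This is $\lesssim\|M\|_F|z|$ by (12) and the Poincaré inequality. ∎

### B.2 Few coordinates remain undecided

**Lemma 4.** *For $\Lambda=\Lambda_*$, we have $\mathbb E_{Q_\Lambda}\operatorname{tr}D\le4(\mathrm{KL}(Q_\Lambda\|P_\Lambda)+m)/\Lambda$.*

*Proof.* Under $P_\Lambda$ we have $t_i=t_i^0+\xi_i$, where $t^0=h+\theta_0$ and $\xi=\Lambda x+\sqrt\Lambda Z$. Condition on $(x_j,Z_j)_{j\ne i}$. The law of $x_i$ is then at most $e^{2w}$ times that of a single spin in the field $t_i^0$. So the conditional density of $\xi_i$ with respect to $\mathcal N(0,\Lambda)$ is at most
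$$e^{2w-\Lambda/2}\cosh(t_i^0+\xi_i)/\cosh t_i^0 .$$
The conditional mean of $D_i$ is therefore at most $e^{2w-\Lambda/2}$. Since $0\le D_i\le1$, the conditional mean of $e^{\Lambda D_i/4}$ is at most $1+e^{2w-\Lambda/4}\le1+m/d$.

Iterating over $i$ gives $\mathbb E_{P_\Lambda}e^{\Lambda\operatorname{tr}D/4}\le e^m$. The Donsker–Varadhan inequality finishes the proof. ∎

### B.3 Guidance can be left on

**Lemma 5.** *Suppose $\rho a^2\le c$ and (1) is run for all time. For $0\le\lambda_1\le\lambda_2<\infty$, put*
$$I_1=\mathbb E\int_{\lambda_1}^{\lambda_2}|u|^2d\lambda,\qquad I_2=\mathbb E\int_{\lambda_1}^{\lambda_2}\operatorname{tr}D^2\,d\lambda,\qquad E_1=\mathbb E[U_{\lambda_1}+\operatorname{tr}D_{\lambda_1}].$$
*Then $\mathbb EU_{\lambda_2}+I_1\le E_1$ and $I_2\lesssim E_1$.*

*Proof.* Under (1), $d\mu=C(u\,d\lambda+dB)$. The drift of $U$ is $\rho\|AC\|_F^2-2|u|^2$. By Lemma 3, $\|AC\|_F^2\lesssim\|AD\|_F^2\le a^2\operatorname{tr}D^2$. So
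$$\mathbb EU_{\lambda_2}+2I_1\le\mathbb EU_{\lambda_1}+c_1\rho a^2I_2 .$$

The drift of $|\mu|^2$ is $\operatorname{tr}C^2+2\langle C\mu,u\rangle$. By Lemma 3,
$$\operatorname{tr}C^2\gtrsim\operatorname{tr}D^2,\qquad |C\mu|^2\lesssim\operatorname{tr}D^2,\qquad d-|\mu|^2=\operatorname{tr}C\lesssim\operatorname{tr}D .$$
Hence $I_2\lesssim\mathbb E\operatorname{tr}D_{\lambda_1}+\sqrt{I_1I_2}$, and so $I_2\le c_2(\mathbb E\operatorname{tr}D_{\lambda_1}+I_1)$. Both claims follow with $c=1/(c_1c_2)$. ∎

### B.4 Proof of Theorem 3

Apply Theorem 1 at time $\Lambda_*$. By Lemma 3, $\mathcal K\lesssim\Lambda_*$. By concavity and $\|A\|_F^2\le da^2$,
$$\mathcal I(2)\le m\log(1+2\rho\Lambda_*\bar L^2a^2d/m)\lesssim m\Lambda_* .$$
So (4) and Lemma 4 give
$$\mathrm{KL}(Q_{\Lambda_*}\|P_{\Lambda_*})+\mathbb EU_{\Lambda_*}+\Lambda_*\,\mathbb E\operatorname{tr}D_{\Lambda_*}\lesssim U_0+m\Lambda_*. \tag{13}$$
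For $\Lambda=\Lambda_*$, part (a) follows from (2), because $\operatorname{tr}(ACA^\top)\lesssim a^2\operatorname{tr}D$.

For $\Lambda=\infty$, compare the guided and unguided laws of $(\theta_\lambda)_{\lambda\ge\Lambda_*}$. By Girsanov's theorem their divergence is
$$\mathrm{KL}(Q_{\Lambda_*}\|P_{\Lambda_*})+\tfrac12\mathbb E\int_{\Lambda_*}^\infty|u|^2d\lambda,$$
which is finite by Lemma 5. The guided law is thus absolutely continuous with respect to the unguided law, so $\hat x$ exists and lies in $\{\pm1\}^d$. Bounded convergence gives $\mathbb EU_\lambda\to\rho\,\mathbb E|A\hat x-y|^2$. Part (a) follows from data processing, Lemma 5 and (13).

For (b), Lemma 2 and the same concavity estimate give $\mathbb E_yU_0\lesssim m\Lambda_*$. By Lemma 2 and (a), the quantity in (b) is $\lesssim m\Lambda_*+m\rho a^2$. Finally, $\log(1+\rho a^2)\le\rho a^2$. ∎

## C Deferred proofs from Section 3.4

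### C.1 Proof of Theorem 4

Take $k=\lceil d^{1/7}\rceil$ fair bits. Let each other bit be $+1$ with probability $d^{-2/3}$, and call these bits *rare*. The upper bound is Theorem 3(b). We prove the lower bound. Below, "with high probability" means with probability $1-o(1)$.

The variable $Y=y-A\mu_0(0)$ is centered and asymptotically normal, with variance $(4+o(1))d^{1/3}$. So $Y\in[d^{1/6},2d^{1/6}]$ with probability bounded below. Fix such a $y$. Here $C=D$ and $G=\sum_iD_i^2$, and
$$dt_i=(\tanh t_i-\rho rD_i)\,d\lambda+dB_i,\qquad dr=-\rho Gr\,d\lambda+\sum_iD_i\,dB_i .$$
In the clock $\tau=\int G\,d\lambda$, we have $r=-Ye^{-\rho\tau}+O_\tau$, where $O$ is an Ornstein–Uhlenbeck process started at zero. Lemma 5 with $\lambda_1=0$ gives $\mathbb E\tau_\infty=O(d)$. With high probability, $\tau_\infty\le d^2$ and $\sup_{\tau\le d^2}|O_\tau|\le\log d$. On that event,
$$-2Y\le r\le\log d\quad\text{at all times}. \tag{14}$$
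With high probability, every $B_i$ also oscillates by at most $\beta=6\sqrt{\log d}$ on $[0,1]$.

**Stage 1: the rare bits do not respond on $[0,1]$.** While a rare bit has $|t_i-t_i(0)|\le\beta+3$, it has $D_i\le d^{-2/3+o(1)}$. By (14), its guidance drift is then $o(1)$. It therefore moves by at most $\beta+2$, so this bound on $D_i$ holds throughout $[0,1]$.

The rare bits thus contribute $d^{-1/3+o(1)}$ to $G$. The sum of their means changes by a martingale of quadratic variation $o(1)$ plus a drift of $o(Y)$. The fair bits change $r$ by at most $k=o(Y)$. Hence $r\le-Y/2$ throughout $[0,1]$, with high probability.

**Stage 2: the fair bits are pushed up.** On $[0,1]$ their guidance drift is nonnegative, so $t_i\ge-1-\beta$. While also $t_i\le\frac14\log Y$, this drift is at least $\rho\sqrt Y/2$. Each fair bit therefore reaches $\frac14\log Y$ before time $1$. It follows that
$$t_i(1)\ge\tfrac14\log Y-1-\beta\ge\tfrac1{30}\log d .$$

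**Stage 3: they do not return.** While $t_i\ge\frac1{60}\log d$, the bound (14) makes its total drift at least
$$\tanh t_i-4\rho d^{-1/30}\log d\ge\tfrac12 .$$
A return to that level requires $B_i(\lambda)-B_i(1)+(\lambda-1)/2$ to reach $-\frac1{60}\log d$. This has probability $d^{-1/60}$. Without such a return, $\hat x_i=+1$.

Let $E$ be the event that at least $0.9k$ fair bits equal $+1$. By Markov's inequality, $\hat q(E)=1-o(1)$. By Hoeffding's inequality, $\mathbb E_y\tilde q(E)=q(E)\le e^{-0.32k}$. So $\tilde q(E)\le e^{-0.3k}$ outside a set of $y$ of probability $o(1)$. With probability bounded below over $y$, we conclude that
$$\mathrm{KL}(\hat q\|\tilde q)\ge\hat q(E)\log\frac1{\tilde q(E)}-\log2=\Omega(k).\qquad∎$$

### C.2 The factor $m$ is needed

Run Recenter on one fair bit with $A=1$, $\Lambda=\infty$ and a fixed large $\sigma$. Then $\mu$ is a time-changed Ornstein–Uhlenbeck process that ends at $\pm1$. Its scale function gives
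$$\Pr(\hat x=-1)=\int_{\mu_0(\theta_*)}^1e^{\rho(v-y)^2}dv\Big/\int_{-1}^1e^{\rho(v-y)^2}dv .$$
For large $y$ we have $\mu_0(\theta_*)\ge\frac12$, so this probability is $O(e^{-3\rho y})$. The posterior probability is asymptotic to $e^{-2\rho y}$. The expected bias is thus a positive constant. For the uniform prior and $A=[I_m\ 0]$, the sampler and the posterior both factorize, so the expected bias is $m$ times that constant.

## D Deferred proofs from Section 3.5

*Proof of Theorem 5.* We have $n=N(s+C^{-1}\Delta\mu)$. By (3),
$$|\langle v,\Delta\mu\rangle|=|\operatorname{tr}\nabla_vC|\le K\sqrt d\,|Cv|\quad\text{for all }v,$$
so $|C^{-1}\Delta\mu|\le K\sqrt d$. The field $V+n/2$ is therefore smooth with linear growth, and it generates diffeomorphisms of $\mathbb R^d$. These preserve $A\mu$, because $ACn=A\mathcal L\mu=-2A\mathcal D\mu$.

*Convergence.* Along the DPS-ODE,
$$r'=-\tfrac12A\mathcal L\mu-\tfrac\rho2Gr,\qquad r(\lambda_0)=0 .$$
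On a compact neighborhood of the limiting trajectory, $G$ is uniformly positive definite and $\mathcal L\mu$ is bounded. While the solution remains there, $|r|=O(1/\rho)$ and $|\theta'|=O(1)$.

Put $\vartheta=\theta-CA^\top G^{-1}r$. Since $Nu=u$, we get $\vartheta'=(V+n/2)(\lambda,\vartheta)+O(1/\rho)$. By Grönwall's inequality, the solution stays within $O(1/\rho)$ of the limiting trajectory. For large $\rho$ it therefore never leaves the neighborhood.

*The Jacobian.* Let $\mathcal J_0$ be the Jacobian determinant of the limiting flow in $\mathbb R^d$. By (6), along a trajectory,
$$\big(\log(p\mathcal J_0)\big)'=\tfrac12(\operatorname{div}n+\langle s,n\rangle).$$
The flow preserves $A\mu$, so the coarea formula gives $\mathcal J=\mathcal J_0\,e^{\varphi(\text{end})-\varphi(\text{start})}$. Also $\varphi'=\mathcal D\varphi+\frac12\langle n,\nabla\varphi\rangle$. Lemma 1 with $\varepsilon=0$ now gives
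$$\big(\log(p\mathcal J)\big)'=\tfrac12\Big(|n|^2-\langle\nabla_zC,N\rangle-\operatorname{tr}(NC)-\frac m\lambda\Big)\ge\tfrac14|n|^2-\frac m2\Big(K^2+L+\frac1\lambda\Big).$$
Integrating from $\lambda_0$ to $\Lambda$ proves the theorem. ∎
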